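\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Joint Limits Avoidance with Arbitrarily Slow Torque Updates: An Exact Low-Speed Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A torque controller that respects the joint limits in continuous time may violate them when its output is held between samples.
This paper studies what can be achieved when the sampling period $h$ is fixed and arbitrary.
We consider frictionless, fully actuated manipulators that have a known analytic model and can hold their own weight, under velocity limits of size $\eps\to0$.
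We derive a kinematic system that every motion within the position, velocity and torque limits obeys to leading order.
A closed-form controller tracks the strictly feasible smooth solutions of this system from rest, including isolated passages through the resonant postures at which the sampled linearization is uncontrollable.
The system defines a distance $d_h$.
For all but countably many sizes of the position box, $\eps$ times the least transfer time between two nonresonant postures tends to $d_h$.
If $d_h$ is infinite, the time has the exact order $\eps^{-1}\log\eps^{-1}$, for all but countably many $h$.
For planar serial arms with at least two links, $d_h$ is finite for every $h$.
Such an arm can therefore move between any two nonresonant postures, within velocity limits of any size, however rarely its torques are updated.
\end{abstract}

\section{Introduction}
Fully actuated manipulators are among the best understood nonlinear control systems, and several torque controllers keep them within their joint limits in continuous time.
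A real controller, however, holds its output for a whole sampling period.
In this paper, we fix that period at an arbitrary value and ask which slow motions remain possible within the limits, and how long they take.

Parametrization removes the limits by a change of variables.
It was used for position limits in \cite{charbonneau}, and Pasandi and Pucci \cite{pasandi} extended it to velocity limits.
However, their simulated humanoid exceeds its velocity limits unless the time step is reduced.
They point out that a small step is not always available, and they leave the discrete implementation open.
That question is our starting point.

Limits can also be enforced by restricting the input at each sample, through acceleration bounds \cite{delprete} or sampled-data barrier functions \cite{shawcortez,breeden}.
The recent design \cite{lawan} handles uncertain manipulators, and preserves the velocity barriers if a margin covers the variation of the acceleration within a period.
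These conditions apply at finite speed.
They are only sufficient, however, and their margins grow with the period.

Other works design the controller on an approximate discrete model \cite{nesic,kotyczka}, or show that reachability survives sampling \cite{bourdin}.
Their guarantees concern sufficiently fast sampling.

For linear systems, Kalman, Ho and Narendra \cite{khn} showed that sampling preserves controllability unless the period resonates with the natural frequencies.
The frequencies of a manipulator depend on its posture.
For a long period, the resonant postures can form walls across the joint space, and a small change of the period only displaces these walls.
The quasi-static method of moving along controllable equilibria \cite{coron} does not get past them.
Recurrence yields accessibility and controllability results for discrete-time systems \cite{albertini,vaidya}.
However, the free motion of an arm under gravity need not stay within tight limits.
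We know of no earlier characterization of the motions that respect the joint limits at an arbitrary period.

This paper gives one for frictionless manipulators with a known analytic model and enough torque to hold their weight, in the limit of small velocity bounds.
We parametrize the motion in each period by an exogenous input, the velocity at mid-period.
This leads to a kinematic system that no controller can outperform to leading order, and to a controller that realizes it (Theorem~\ref{thm:tracking}).
We then bound the least transfer time between nonresonant postures from both sides (Theorem~\ref{thm:time}).
Some walls cannot be crossed by the kinematic system.
For all but countably many periods the robot can still cross them, at the cost of a logarithmic factor in time.
Finally, we prove that planar serial arms with two or more links have no such wall at any period (Theorem~\ref{thm:planar}).

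Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:controller} gives the controller and the general results.
Section~\ref{sec:cases} treats the pendulum and planar arms, and Section~\ref{sec:conclusions} concludes.
The proofs are in the Appendix.

\section{NOTATION}\label{sec:notation}
\begin{itemize}
\item $\|v\|$ is the Euclidean norm, and $\|v\|_q^2=v^\top M(q)v$, where $M$ is the inertia matrix.
\item For a box $\V$ with $0$ in its interior, $|v|_\V=\inf\{a>0: v\in a\V\}$.
\item We use the following entire functions of $\lambda$:
\begin{equation*}
c_t=\cos(t\sqrt\lambda),\quad s_t=\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda},\quad b_t=\frac{1-c_t}{\lambda}.
\end{equation*}
They satisfy $c_tc_{t'}+\lambda s_ts_{t'}=c_{t-t'}$.
\item A function of $\lambda$ acts on a diagonalizable matrix through its eigenvalues.
\item The positive constants $K$, and those in $O(\cdot)$, do not depend on $\eps$ or on time. They may depend on the robot, the period, the fixed sets and the desired path.
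\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}
Consider a manipulator with $n$ joints whose torque is held over periods of length $h>0$:
\begin{equation}\label{eq:eom}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau_k,\quad kh\le t<(k+1)h.
\end{equation}
We write $q_k=q(kh)$.
A motion is \emph{$\eps$-feasible} if
\begin{equation*}
q(t)\in\Q,\qquad \dot q(t)\in\eps\V,\qquad \tau_k\in\mathcal T
\end{equation*}
at all times, including those between samples.
Two assumptions hold throughout.

\begin{assumption}
Equation \eqref{eq:eom} derives from the Lagrangian $\frac12\dot q^\top M(q)\dot q-U(q)$, so that $G=\nabla U$.
The positive definite matrix $M$ and the potential $U$ are known and real analytic on $\R^n$.
The state is measured exactly at the samples.
\end{assumption}

\begin{assumption}
The set $\Q$ is bounded, open and connected.
The sets $\V$ and $\mathcal T$ are bounded open boxes, $0\in\V$, and $G(q)\in\mathcal T$ for every $q\in\Q$.
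\end{assumption}

The set $\Q$ may be a box of position limits, and it may also exclude obstacles.
Define
\begin{equation*}
S(q)=M(q)^{-1}\nabla^2U(q).
\end{equation*}
This matrix is self-adjoint for $\|\cdot\|_q$.
Its positive eigenvalues $\omega^2$ give the frequencies at which the robot oscillates about $q$ under the constant torque $G(q)$.
A posture is \emph{resonant} if $h\omega$ is a multiple of $\pi$ for one of these frequencies.
Equivalently, it is a zero of the analytic function
\begin{equation*}
\chi(q)=\det s_h(S(q)).
\end{equation*}
If all joints are revolute, a maximizer of $U$ is nonresonant, and hence almost every posture is nonresonant.

Our objectives are:
\begin{enumerate}
\item to identify the slow trajectories that $\eps$-feasible motions can follow, and to track them;
\item to estimate the least duration $T_h(\eps)$ of an $\eps$-feasible motion that goes from rest at $q_I$ to rest at $q_F$ in a whole number of periods. We set $T_h(\eps)=\infty$ if there is none.
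\end{enumerate}

\section{CONTROLLER ARCHITECTURE}\label{sec:controller}
Under a held torque, gravity causes a ripple in the velocity.
We parametrize one period of motion by the exogenous input $u\in\R^n$ and aim at the profile
\begin{equation*}
\dot q(kh+h/2+t)=\eps\,c_t(S)u,\qquad |t|\le h/2 .
\end{equation*}
Its mean value is $\eps A(q)u$, and it respects the velocity limits exactly when $F(q,u)<1$, where
\begin{equation}\label{eq:AF}
\begin{aligned}
A(q)&=\tfrac2h\,s_{h/2}(S(q)),\\
F(q,u)&=\max_{0\le t\le h/2}|c_t(S(q))u|_\V .
\end{aligned}
\end{equation}
In the slow time $\sigma=\eps t$, this suggests the kinematic system
\begin{equation}\label{eq:kin}
r'=A(r)u,
\end{equation}
with the input constraint $F(r,u)<1$.

Given an input $u_k$, we put $S_k=S(q_k)$ and apply
\begin{equation}\label{eq:law}
\begin{aligned}
\tau_k&=G(q_k)+M(q_k)\big(\eps S_ks_{h/2}(S_k)u_k-\kappa(S_k)\delta_k\big),\\
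\delta_k&=\dot q(kh)-\eps c_{h/2}(S_k)u_k,\qquad
\kappa=\frac{c_h^3s_h}{h^2+c_h^2s_h^2}.
\end{aligned}
\end{equation}
The gain $\kappa$ is a damped version of the deadbeat gain $c_h/s_h$, and it remains smooth at resonance.

\begin{theorem}\label{thm:tracking}
Let $h>0$ be arbitrary. Each of the following statements holds for all sufficiently small $\eps$.
\begin{enumerate}[label=T1.\arabic*), leftmargin=30pt]
\item In each period of any $\eps$-feasible motion, the vector $u_k=\dot q(kh+h/2)/\eps$ satisfies
\begin{gather*}
\|q_{k+1}-q_k-\eps hA(q_k)u_k\|\le K\eps^2,\\
F(q_k,u_k)\le1+K\eps ,
\end{gather*}
with $K$ independent of the motion.
\item Let $r:[0,L]\to\Q$ solve \eqref{eq:kin} with a law $u(\sigma,q)$ that is Lipschitz near the graph of $r$.
Assume that $u(0,r(0))=0$, that $F(r,u)<1$ on $[0,L]$, and that $r(\sigma)$ is nonresonant for almost every $\sigma$.
Apply \eqref{eq:law} with $u_k=u(\eps kh,q_k)$, from rest at $r(0)$.
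Then the motion is $\eps$-feasible on $[0,L/\eps]$, $\max_k\|\delta_k\|=o(\eps)$, and
\begin{equation*}
\|q(t)-r(\eps t)\|\le K\sqrt\eps .
\end{equation*}
\item Let $r:[0,\infty)\to\Q$ stay in a compact nonresonant subset of $\Q$.
Assume that $r'$ is Lipschitz, $r'(0)=0$, and $\sup F(r,A(r)^{-1}r')<1$.
Apply \eqref{eq:law} as above, with
\begin{equation*}
u(\sigma,q)=A(q)^{-1}\big(r'(\sigma)+r(\sigma)-q\big).
\end{equation*}
Then from rest in a neighborhood of $r(0)$ that does not depend on $\eps$, the motion is $\eps$-feasible for all $t\ge0$, and
\begin{equation*}
\|q(t)-r(\eps t)\|\le e^{-\eps t}\|q(0)-r(0)\|+K\eps .
\end{equation*}
\end{enumerate}
\end{theorem}

Statement T1.1 applies to every controller, so the threshold $F=1$ cannot be improved.
To compute transfer times, define for an open set $\mathcal O$
\begin{equation*}
d_h(\mathcal O)=\inf\int F(r,u)\,d\sigma .
\end{equation*}
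The infimum is over the solutions of \eqref{eq:kin} that go from $q_I$ to $q_F$ inside $\mathcal O$, on a finite interval and with bounded measurable $u$.
It is $\infty$ if there are none.
The matrix $A$ loses rank where some $h\omega$ is a multiple of $2\pi$.
Thus $d_h$ is a Finsler analogue of an almost-Riemannian distance \cite{agrachev}.

\begin{theorem}\label{thm:time}
Let $q_I\ne q_F$ be nonresonant postures in $\Q$, and let $\mathcal O$ be any open set containing the closure of $\Q$.
\begin{enumerate}[label=T2.\arabic*), leftmargin=30pt]
\item For every $h>0$,
\begin{gather*}
\liminf_{\eps\to0}\eps T_h(\eps)\ge d_h(\mathcal O),\\
\limsup_{\eps\to0}\eps T_h(\eps)\le d_h(\Q).
\end{gather*}
\item For every $h>0$, if $d_h(\mathcal O)=\infty$, then for small $\eps$
\begin{equation*}
T_h(\eps)\ge K^{-1}\eps^{-1}\log\eps^{-1}.
\end{equation*}
\item There is a countable set $\mathcal H$, depending only on $M$ and $U$, such that for $h\notin\mathcal H$ and small $\eps$
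\begin{equation*}
T_h(\eps)\le K\eps^{-1}\log\eps^{-1}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\Q_a$ be a position box dilated about its center by the factor $a$.
The function $a\mapsto d_h(\Q_a)\in[0,\infty]$ is monotone.
It therefore has countably many discontinuities, and changes from infinite to finite at most once.
For every other $a$, taking $\mathcal O=\Q_{a'}$ with $a'\downarrow a$ gives $\eps T_h(\eps)\to d_h(\Q_a)$.
For these boxes and $h\notin\mathcal H$, the order of $T_h(\eps)$ is either exactly $\eps^{-1}$ or exactly $\eps^{-1}\log\eps^{-1}$.
\end{remark}

\begin{remark}\label{rem:any}
A feasible motion stays feasible when the limits are enlarged.
Hence, if $d_h(\Q)<\infty$ or $h\notin\mathcal H$, the transfer is possible for every $\eps>0$.
Only the estimates of its duration need a small $\eps$.
\end{remark}

\section{CASE STUDIES}\label{sec:cases}
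Both studies are analytical.

\subsection{Pendulum}
Let $\ddot q+\omega_0^2\sin q=\tau$ and $\V=(-1,1)$, so that $S=\omega_0^2\cos q$.
Put $x=h\sqrt{|S|}/2$.
By \eqref{eq:AF}, the attainable mean speed is, to leading order, the velocity limit multiplied by
\begin{equation*}
\frac{|\sin x|}{x}\quad\text{if }S>0,\qquad \frac{\tanh x}{x}\quad\text{if }S<0 .
\end{equation*}
For $\omega_0=6$ rad/s, sampling at $20$ Hz costs less than $1\%$ of the speed.
Sampling at $2$ Hz costs about a third in the hanging posture and $40\%$ in the upright one.

If $h\omega_0>2\pi$, then $A$ has a zero, which no solution of \eqref{eq:kin} can cross.
For postures on opposite sides of it, $d_h(\R)=\infty$.
By T2.2, the logarithm in T2.3 cannot be removed.
The proof of T2.3 crosses such a wall by letting the robot oscillate about a posture very close to it.
The samples drift slowly in phase, from one turning point of the oscillation to the other.

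If $h\omega_0=2\pi$, then $A(q)=O(q^2)$, and T1.1 gives $|q_{k+1}-q_k|\le K\eps(q_k^2+\eps)$.
Crossing $|q|\le\sqrt\eps$ then takes at least $K^{-1}\eps^{-3/2}$ periods.
So the exceptional set in T2.3 cannot be removed either.

\subsection{Planar serial arms}
Consider $n$ links joined by revolute joints in a vertical plane.
Each link has positive length and mass, and its center of mass lies on the link at a positive distance from its joint.
In the absolute link angles $\varphi_i$, measured from the downward vertical,
\begin{equation}\label{eq:planar}
M_{ij}=m_{ij}\cos(\varphi_i-\varphi_j),\qquad U=-\sum_i g_i\cos\varphi_i ,
\end{equation}
with constants $m_{ij}=m_{ji}>0$ and $g_i>0$.
For $n=2$, this is the standard model of the type of arm used in the first simulation study of \cite{pasandi}.

\begin{theorem}\label{thm:planar}
For the arm \eqref{eq:planar} with $n\ge2$, for every $h>0$, and for all nonresonant $q_I,q_F\in\Q$, we have $d_h(\Q)<\infty$.
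Consequently, $T_h(\eps)$ is finite for every $\eps>0$, and $T_h(\eps)=O(\eps^{-1})$ as $\eps\to0$.
\end{theorem}

The coupling between the links lets nonresonant modes carry the arm through every wall.
For these arms, any fixed sampling period costs only a constant factor in time.

\section{CONCLUSIONS}\label{sec:conclusions}
For slow motions of an exactly known frictionless manipulator, joint limits avoidance does not require fast sampling.
Sampling replaces the velocity box by the explicit law \eqref{eq:AF}, and the controller \eqref{eq:law} attains this law.
Where the law forbids a transfer between nonresonant postures, an extra logarithmic factor in time suffices, for all but countably many periods.

We have not treated model errors or noise.
Near an unstable posture their effect over one period grows exponentially with $h$, and the admissible $\eps$ in Theorem~\ref{thm:tracking} also depends on $h$.
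It remains open whether, for a general manipulator and $h\in\mathcal H$, any two nonresonant postures can be joined within the limits.

\section*{APPENDIX}
Rescaling time replaces $U,\tau,\eps$ by $h^2U,h^2\tau,h\eps$.
We use this to take $h=1$ wherever $h$ does not appear.
A motion of \eqref{eq:eom} run backward is again a motion, with the same torques in reverse order.

\subsection{Two preliminary lemmas}
\begin{lemma}\label{lem:step}
Start from $(q,v)$ with the constant torque $G(q)+M(q)a$, and let $S=S(q)$.
Uniformly for $q$ in a compact set, $|t|\le1$ and small $(v,a)$,
\begin{align*}
q(t)&=q+s_t(S)v+b_t(S)a+O(\|v\|^2+\|a\|^2),\\
\dot q(t)&=c_t(S)v+s_t(S)a+O(\|v\|^2+\|a\|^2).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The solution is smooth in $(q,v,a)$ and is constant for $v=a=0$.
Its linearization there is $\ddot x=-Sx+a$.
Apply Taylor's formula.
\end{IEEEproof}

\begin{lemma}\label{lem:hop}
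Let $\bar q$ range over a compact set of nonresonant postures.
For small $\eta$, any two states within $\eta$ of $(\bar q,0)$ can be joined in two periods, with $\|q-\bar q\|+\|\dot q\|+\|\tau-G(q)\|\le K\eta$ throughout.
\end{lemma}
\begin{IEEEproof}
In a mode with eigenvalue $\lambda$, the sampled linearization has the state and input matrices
\begin{equation*}
\begin{pmatrix}c_1&s_1\\-\lambda s_1&c_1\end{pmatrix},\qquad
\begin{pmatrix}b_1\\ s_1\end{pmatrix}.
\end{equation*}
Its controllability matrix has determinant $-2s_1b_1$.
This is nonzero off resonance, because $b_1=0$ implies $s_1=0$.
The implicit function theorem and compactness give the claim.
\end{IEEEproof}

In particular, consider a polygonal path of length $l$ in a fixed compact nonresonant subset of $\Q$.
Rest-to-rest hops of length $\eps/K$ traverse it by an $\eps$-feasible motion in time $O(1+l/\eps)$.

\subsection{Proof of Theorem \ref{thm:tracking}}
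\emph{T1.1.}
Let $\bar q=q(k+\frac12)$.
Integrating $\frac{d}{dt}(M\dot q)=\tau_k-G(q)+O(\eps^2)$ over the period gives $\tau_k-G(\bar q)=O(\eps)$.
Lemma~\ref{lem:step}, applied at mid-period, then yields
\begin{equation*}
\tfrac12\big(\dot q(k+\tfrac12+t)+\dot q(k+\tfrac12-t)\big)=\eps c_t(S(\bar q))u_k+O(\eps^2)
\end{equation*}
for $0\le t\le\frac12$.
Replacing $\bar q$ by $q_k$ adds an error $O(\eps^2)$.
The left side lies in the convex set $\eps\V$, which bounds $F$.
Integration over $t$ gives the formula for $q_{k+1}-q_k$.

\emph{T1.2.}
Put $\tilde q_k=q_k-r(\eps k)$ and $D_k=\|\delta_k\|_{q_k}$.
Both vanish for $k=0$.
Assume inductively that, up to the index $k$, we have $D_j\le\eps$ and $\|\tilde q_j\|\le\eta$, for a small fixed $\eta$.
Lemma~\ref{lem:step} and \eqref{eq:law} give, for $0\le t\le1$,
\begin{align}
\dot q(k+t)&=\eps c_{t-1/2}u_k+(c_t-s_t\kappa)\delta_k+O(\eps^2),\label{eq:v}\\
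q_{k+1}&=q_k+\eps A(q_k)u_k+\beta\delta_k+O(\eps^2),\label{eq:q}\\
\delta_{k+1}&=\rho\,\delta_k+O(\eps^2).\label{eq:d}
\end{align}
Here all functions of $\lambda$ are evaluated at $S_k$, and
\begin{equation*}
\beta=s_1-b_1\kappa,\qquad \rho=c_1-s_1\kappa=\frac{c_1}{1+c_1^2s_1^2}.
\end{equation*}
In \eqref{eq:d} we used that $q_k$ and $u_k$ change by $O(\eps)$ per period.

For $\lambda\le0$ we have $c_1,s_1\ge1$, so $0<\rho\le\frac12$.
For $\lambda>0$ we have $|\rho|\le|c_1|\le1$, and $|\rho|=1$ only if $s_1=0$.
Moreover, on every bounded interval of $\lambda$,
\begin{equation}\label{eq:beta}
\beta^2\le K(1-\rho^2).
\end{equation}
Indeed, $|\rho|<1$ for $\lambda\le1$.
For $\lambda\ge1$ we have $|\beta|\le K|s_1|$ and $1-\rho^2\ge1-c_1^2\ge s_1^2$.

The norms at $q_k$ and $q_{k+1}$ differ by a factor $1+O(\eps)$, so \eqref{eq:d} implies
\begin{equation}\label{eq:D}
D_{k+1}\le\|\rho\,\delta_k\|_{q_k}+K\eps^2 .
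\end{equation}
Since $S_k$ is self-adjoint, \eqref{eq:beta} and \eqref{eq:D} give
\begin{equation*}
\|\beta\delta_k\|_{q_k}^2\le K\big(D_k^2-D_{k+1}^2+K\eps^3\big).
\end{equation*}
There are $O(1/\eps)$ periods, so $\sum_{j\le k}\|\beta\delta_j\|^2=O(\eps^2)$.
By the Cauchy--Schwarz inequality, $\sum_{j\le k}\|\beta\delta_j\|=O(\sqrt\eps)$.
Comparing \eqref{eq:q} with \eqref{eq:kin} by the discrete Gronwall inequality, we get $\|\tilde q_j\|\le K\sqrt\eps$ for $j\le k+1$.

Fix $\alpha>0$.
Let $\ell_\alpha$ be the measure of $\{\sigma\in[0,L]:|\chi(r(\sigma))|\le2\alpha\}$, which tends to zero with $\alpha$.
For small $\eps$, at most $\ell_\alpha/\eps+1$ indices $j\le k$ have $|\chi(q_j)|\le\alpha$.
At all the other indices, $\rho(S_j)$ has norm at most some $\rho_\alpha<1$.
Iterating \eqref{eq:D} gives
\begin{equation*}
D_{k+1}\le K\eps^2\Big(\frac{\ell_\alpha}{\eps}+1+\frac1{1-\rho_\alpha}\Big),
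\end{equation*}
with $K$ independent of $\alpha$.
Taking first $\alpha$ and then $\eps$ small closes the induction, and shows that $\max_kD_k=o(\eps)$.

By \eqref{eq:v}, $|\dot q|_\V/\eps\le\max_\sigma F(r,u)+o(1)<1$.
The position stays within $O(\sqrt\eps)$ of a compact subset of $\Q$, and $\tau_k=G(q_k)+O(\eps)$.
So all three limits hold.

\emph{T1.3.}
Use the same induction hypothesis, with $\eta$ so small that $\rho(S_k)$ has norm at most some $\bar\rho<1$.
Since $D_0\le K\eps\|\tilde q_0\|$, inequality \eqref{eq:D} gives
\begin{equation*}
D_k\le K\eps\|\tilde q_0\|\bar\rho^{\,k}+K\eps^2 .
\end{equation*}
Equation \eqref{eq:q} becomes $\tilde q_{k+1}=(1-\eps)\tilde q_k+O(D_k+\eps^2)$.
Hence $\|\tilde q_k\|\le(1-\eps)^k\|\tilde q_0\|+K\eps$.
For small $\|\tilde q_0\|$ and $\eps$, the induction closes and feasibility follows from \eqref{eq:v} as before.
The error changes by $O(\eps)$ within a period. \hfill$\blacksquare$

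\subsection{Proof of T2.1 and T2.2}
\emph{Lower bounds.}
Take an $\eps$-feasible transfer of duration $L/\eps$, and the inputs $u_k$ of T1.1.
Let $r$ solve \eqref{eq:kin} from $q_I$, with $u=u_k$ on $[\eps k,\eps(k+1))$.
While $r$ stays in a fixed compact neighborhood of $\overline\Q$ inside $\mathcal O$, T1.1 and Gronwall's inequality give
\begin{equation*}
\|r(\sigma)-q(\sigma/\eps)\|\le K_1\eps e^{K_1\sigma}.
\end{equation*}
Suppose that $L\le(2K_1)^{-1}\log\eps^{-1}$.
Then this error is $O(\sqrt\eps)$, so $r$ stays in that neighborhood and $F(r,u)\le1+O(\sqrt\eps)$.
Since $A$ is invertible near $q_F$, a segment of cost $O(\sqrt\eps)$ joins $r(L)$ to $q_F$.
Therefore
\begin{equation*}
d_h(\mathcal O)\le L(1+K\sqrt\eps)+K\sqrt\eps .
\end{equation*}
Every transfer thus satisfies this inequality or has $L>(2K_1)^{-1}\log\eps^{-1}$.
This proves T2.2 and the first half of T2.1.

\emph{Upper bound.}
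Assume that $d_h(\Q)<\infty$, and fix a small $\alpha>0$.
Parametrize the solutions of \eqref{eq:kin} on $[0,1]$.
The solution and its cost depend continuously on $u\in L^1$, and the polynomials that vanish at $0$ and $1$ are dense in $L^1$.
Hence some such polynomial input gives a path $r$ in $\Q$ that starts at $q_I$, ends within $\alpha$ of $q_F$, and costs at most $d_h(\Q)+\alpha$.

The function $\chi(r(\cdot))$ is analytic and is nonzero at $0$, so it has finitely many zeros.
Reparametrize the path by $\int(F(r,u)+\alpha)\,d\sigma$.
The new input $u/(F+\alpha)$ satisfies the hypotheses of T1.2, with $L\le d_h(\Q)+2\alpha$.

At the last sample before $L/\eps$, the robot is within $2\alpha$ of $q_F$ and has speed $o(\eps)$.
Lemma~\ref{lem:hop} stops it, and hops take it to $q_F$ in time $K(1+\alpha/\eps)$, with $K$ independent of $\alpha$.
Let $\eps\to0$ and then $\alpha\to0$. \hfill$\blacksquare$

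\subsection{Proof of T2.3}
Call a resonant posture $q^*$ \emph{regular} if there is an analytic function $f$ near $q^*$, with $f(q^*)=0$ and $df(q^*)\ne0$, that has the following property.
Every frequency with $h\omega_j(q^*)\in\pi\mathbb Q$, counted with multiplicity, continues as
\begin{equation*}
\omega_j(q)=\omega_j(q^*)\,(1+f(q)).
\end{equation*}
Such a posture has a neighborhood $\mathcal B$ in which the resonant set is $\{f=0\}$ and the two sides $\mathcal B_\pm=\{\pm f>0\}$ are connected.

\begin{lemma}\label{lem:generic}
There is a countable set $\mathcal H$, depending only on $M$ and $U$, with the following property.
For $h\notin\mathcal H$, any two nonresonant postures of $\Q$ are joined by a polygonal path in $\Q$ that has finitely many resonant points, all of them regular.
\end{lemma}
\begin{IEEEproof}
The number of distinct eigenvalues of $S$ is maximal outside the zero set $\mathcal Z_0$ of a nonzero analytic function, a subdiscriminant.
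Outside $\mathcal Z_0$, the ordered eigenvalues are analytic.
On each connected component of their domains outside $\mathcal Z_0$, consider the functions $\|\nabla\omega_i\|^2$ and $\omega_j-a\omega_i$, with $a\in\mathbb Q$.
Let $\mathcal Z$ be the union of $\mathcal Z_0$ and the zero sets of those functions that do not vanish identically.

A zero of a nonzero analytic function is a regular zero of that function or of one of its derivatives.
So $\mathcal Z$ is covered by countably many smooth hypersurfaces.
By Sard's theorem, almost every ray from a given point meets $\mathcal Z$ in a countable set.
We can therefore choose, point by point, a dense sequence in $\R^n$ such that each segment between two of its points meets $\mathcal Z$ in a countable set.

Let $\mathcal H$ contain every $h$ for which a point of this sequence, or a point of $\mathcal Z$ on one of these segments, is resonant.
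Add every $h$ for which $h\omega_i\in\pi\mathbb Z$ on a component where $\omega_i$ is constant.
The set $\mathcal H$ is countable.

Let $h\notin\mathcal H$.
Join the two given postures to points of the sequence by short nonresonant segments.
Connect these points by a path in $\Q$ with vertices in the sequence.
On each edge, $\chi$ is analytic and not identically zero, so it has finitely many zeros.
Such a zero $q^*$ lies outside $\mathcal Z$, and its resonant frequency $\omega_i$ is not locally constant.
Thus $d\omega_i(q^*)\ne0$, and every rational relation between $\omega_i$ and another frequency at $q^*$ holds identically nearby.
Take $f=\omega_i/\omega_i(q^*)-1$.
\end{IEEEproof}

\begin{lemma}\label{lem:cross}
Let $q^*$ be regular, and let $\mathcal B\subset\Q$ be small.
There are compact sets $\mathcal K_\pm\subset\mathcal B_\pm$ with the following property.
For small $\eps$, an $\eps$-feasible motion of duration $O(\eps^{-1}\log\eps^{-1})$ goes from rest at a point of $\mathcal K_+$ to rest at a point of $\mathcal K_-$.
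The same holds in the opposite direction.
\end{lemma}

These lemmas imply T2.3.
Follow the path of Lemma~\ref{lem:generic} by hops.
Near a resonant point, make a detour within one side, or use Lemma~\ref{lem:cross} if the path changes sides.
Each side is open and connected, so the points of $\mathcal K_\pm$ are reached by paths of bounded length in a fixed compact nonresonant set.
The hops take a total time $O(1/\eps)$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:cross}]
\emph{Step 1: reduction.}
Let $\omega_1,\dots,\omega_m$ be the frequencies with $h\omega_j(q^*)\in\pi\mathbb Q$.
Hold each torque for a suitable fixed number of periods, and take this longer period as the unit of time.
Then
\begin{equation*}
\omega_j(q)=2\pi N_j(1+f(q)),\qquad j\le m,
\end{equation*}
with positive integers $N_j$.
The other eigenvalues are nonresonant near $q^*$ for the new period.
Choose a smooth $M$-orthonormal frame $E(q)$ whose first $m$ columns $E_j$ are eigenvectors for these frequencies.
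The subscripts $\parallel$ and $\perp$ denote the first $m$ and the remaining components in this frame.

The range of $A(q^*)$ is the $\perp$ subspace.
If $df(q^*)$ does not vanish on it, a solution of \eqref{eq:kin} with constant input crosses $\{f=0\}$, and so does its reverse.
The lemma then follows from T2.1, applied in $\mathcal B$ with the new period.

Otherwise, after relabeling and a change of sign of $E_1$, we have $df\,E_1\ge2\gamma>0$ on $\mathcal B$.
It suffices to build a crossing with $\|\dot q\|+\|\tau-G(q)\|=O(\eps)$.
Dividing $\eps$ by a constant then makes both the crossing and its reverse feasible.
Let $\mathbf e=(1,0,\dots,0)\in\R^m$ and $\ell=df(q^*)E_1/\sqrt{2\pi N_1}>0$.

\emph{Step 2: leaving the wall.}
We show that there are $\nu,d_0>0$ with the following property, for all small $\eta$.
Suppose that a state satisfies
\begin{equation}\label{eq:start}
\|q-q^*\|\le d_0,\quad \|\dot q\|_q\le\eta,\quad \eta/\nu\le|f(q)|\le d_0 .
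\end{equation}
Then it can be brought to rest in a fixed compact subset of its side of $\mathcal B$, in $O(\eta^{-1}\log\eta^{-1})$ periods, with $\|\dot q\|+\|\tau-G(q)\|=O(\eta)$.

Let $\varsigma$ be the initial sign of $f$, and let $v$ be the sampled velocity in the frame $E$.
Put
\begin{equation*}
d=\varsigma f(q),\qquad y=v_\parallel-\eta\mathbf e,\qquad \Delta=\|y\|+\|v_\perp\|.
\end{equation*}
In the notation of Lemma~\ref{lem:step}, apply $a_\parallel=-\varsigma y$ and $a_\perp=-s_1^{-1}c_1v_\perp$.
On the first $m$ modes, $c_1=1+O(d^2)$, $s_1=f+O(d^2)$ and $b_1=O(d^2)$.
Write $R=d^2\eta+\eta^2$, and mark the next sample by $+$.
While $\Delta\le3\eta$ and $0<d\le1$, Lemma~\ref{lem:step} gives
\begin{gather*}
y^+=(1-d)y+O(R),\qquad v_\perp^+=O(\eta^2),\\
q^+-q=f\,E\,(v_\parallel,0)+O(\|v_\perp\|+R).
\end{gather*}
The change of frame contributes only $O(\eta^2)$.
Hence, with constants $\Lambda$ and $K$ that do not depend on $\nu$, $d_0$ or $\eta$,
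\begin{align*}
d^+&\ge d+2\gamma\eta d-\Lambda(d\|y\|+\|v_\perp\|)-KR,\\
\Delta^+&\le\Delta-(d\|y\|+\|v_\perp\|)+KR .
\end{align*}

Let $J=d-\Lambda\Delta$.
If $\eta/(2\nu)\le d\le d_0$, then $R\le\eta d(d_0+2\nu)$.
For small $d_0$ and $\nu$ we obtain
\begin{gather*}
J^+\ge J+\gamma\eta d\ge(1+\gamma\eta)J,\\
\Delta^+\le(1-d)\Delta+\eta d\le3\eta .
\end{gather*}
If also $6\Lambda\nu\le1$, then \eqref{eq:start} gives $\Delta\le3\eta$ and $J\ge\eta/(2\nu)$ initially.
Since $d\ge J$, these bounds persist until $d$ exceeds $d_0$.
This happens within $O(\eta^{-1}\log\eta^{-1})$ periods.

After the first period, $\|q^+-q\|\le K\eta d\le K\gamma^{-1}(J^+-J)$.
The total displacement is therefore $O(d_0+\eta)$, and the robot stays in a compact subset of $\mathcal B$ if $d_0$ is small.
Once $d>d_0$, Lemma~\ref{lem:hop} stops it.

\emph{Step 3: swinging across the wall.}
We combine first-order averaging with Poincar\'e's recurrence theorem \cite{arnold}.
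Fix a real number $\theta$, to be chosen below.
Take $\bar q=q^*+O(\eps)$ with $f(\bar q)=\eps\theta$.
Use the coordinates $q=\bar q+E(\bar q)x$, with conjugate momenta $p$, and put
\begin{equation*}
z_j=\omega_j(\bar q)^{1/2}x_j+i\,\omega_j(\bar q)^{-1/2}p_j\quad(j\le m)
\end{equation*}
and $\xi=(x_\perp,p_\perp)$.
Apply
\begin{equation*}
\tau_k=G(\bar q)+M(\bar q)E(\bar q)\,(0,\Gamma\xi_k).
\end{equation*}
Here $\Gamma$ makes the sampled linearization of the $\perp$ modes at $q^*$ asymptotically stable.
It exists by the computation in Lemma~\ref{lem:hop}.

Start with $\xi=0$ and $z=\eps Z_0$.
The linearization does not couple $z$ and $\xi$.
Hence, while $Z=z/\eps$ is bounded, the stable recursion for $\xi_k$ is forced by terms $O(\eps^2+\|\xi_k\|^2)$.
So $\xi=O(\eps^2)$ at and between the samples, and
\begin{equation*}
\dot Z=\Omega Z+\eps\big(\theta\Omega Z+X(Z)\big)+O(\eps^2),
\end{equation*}
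where $\Omega=\operatorname{diag}(-2\pi iN_j)$.
The field $X$ is the Hamiltonian field of the cubic part of the energy at $q^*$, restricted to $\xi=0$.
It does not depend on $\theta$.
Since $e^{\Omega}=I$, integration over one period gives
\begin{equation}\label{eq:euler}
Z_{k+1}=Z_k+\eps\big(\theta\Omega Z_k+\bar X(Z_k)\big)+O(\eps^2),
\end{equation}
with $\bar X(Z)=\int_0^1e^{-t\Omega}X(e^{t\Omega}Z)\,dt$.

The field $\bar X$ is Hamiltonian, and its Hamiltonian is invariant under $e^{t\Omega}$.
Its flow $\psi_\sigma$ therefore preserves volume, commutes with $e^{t\Omega}$, and conserves $\sum_jN_j|Z_j|^2$.
Equation \eqref{eq:euler} is a consistent Euler scheme.
On any bounded range of $\sigma=\eps k$, the sequence $Z_k$ thus stays bounded and
\begin{equation*}
Z_k=e^{\theta\sigma\Omega}\psi_\sigma(Z_0)+O(\eps).
\end{equation*}

Fix $\alpha>0$.
The flow $\psi$ preserves volume on compact ellipsoids.
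By Poincar\'e's theorem, almost every point of the ball of radius $\alpha$ about $\mathbf e$ returns to that ball at arbitrarily late times.
Choose $Z_0$ and $\sigma_1\ge1/\alpha$ such that $Z_0$ and $\psi_{\sigma_1}(Z_0)$ both lie in the ball.

Now set $\theta=1/(2N_1\sigma_1)\le\alpha$.
The map $e^{\theta\sigma_1\Omega}$ is unitary and sends $\mathbf e$ to $-\mathbf e$.
After $\lfloor\sigma_1/\eps\rfloor$ periods, $Z$ is therefore within $\alpha+O(\eps)$ of $-\mathbf e$.
At the start, with the upper sign, and at the end, with the lower sign,
\begin{equation*}
|f(q)/\eps\mp\ell|+\|\dot q\|_q/\eps\le K\alpha+O(\eps),
\end{equation*}
where $K$ does not depend on $\alpha$.
Throughout the swing, $q-q^*$, $\dot q$ and $\tau-G(q)$ are $O(\eps)$.

\emph{Step 4: concatenation.}
Take $\eta=\nu\ell\eps/2$, and choose first $\alpha$ and then $\eps$ small.
Both ends of the swing satisfy \eqref{eq:start}, on opposite sides of the wall.
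Append the motion of Step 2 to the final state.
Apply Step 2 also to the initial state with its velocity reversed, and place the time reverse of that motion before the swing.
The result is the required crossing.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:planar}}
The angles $\varphi$ are affine coordinates on the joint space, so we may use them to decide whether $d_h$ is finite.
The matrix $A$ is singular exactly where
\begin{equation*}
p_\mu=\det(\nabla^2U-\mu M)
\end{equation*}
vanishes for some $\mu=(2\pi k/h)^2$, $k\ge1$.
Only finitely many such $\mu$ matter, because $S$ is bounded.
We study the factors of $p_\mu$ through their extreme terms, as in the Newton polytope method \cite{gao}.

Put $x_k=e^{\sqrt{-1}\,\varphi_k}$, and multiply row $k$ of $\nabla^2U-\mu M$ by $2x_k/g_k$.
This gives a matrix $W$ with
\begin{align*}
W_{kk}&=1+x_k^2-2\mu m_{kk}x_k/g_k,\\
W_{kl}&=-(\mu m_{kl}/g_k)(x_l+x_k^2/x_l),\qquad k\ne l .
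\end{align*}
The Laurent polynomial $P_\mu=\det W$ is $p_\mu$ times a monomial.
Its constant term is $1$, and all its other terms have positive total degree.
All its exponents lie between $-1$ and $3$.

\emph{Step 1: initial forms.}
For an ordered pair $i\ne j$, give the variables the weights $w_i=1$, $w_j=3$, and $w_k=2$ otherwise.
Let $\operatorname{in}_{ij}$ denote the part of lowest weight.
This operation is multiplicative.

A diagonal entry of $W$ has initial form $1$.
For $k\ne l$, the lowest weight in $W_{kl}$ is $w_k-|w_k-w_l|$.
A permutation that moves exactly the indices in a set $I$ thus contributes to $\det W$ only terms of weight at least
\begin{equation*}
\sum_{k\in I}\big(w_k-2|w_k-2|\big).
\end{equation*}
The summand is $-1$ for $i$, $1$ for $j$, and $2$ otherwise.
Since $I$ cannot be a singleton, the sum is positive unless $I=\emptyset$ or $I=\{i,j\}$.
Hence
\begin{equation}\label{eq:in}
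\operatorname{in}_{ij}P_\mu=1-\frac{\mu^2m_{ij}^2}{g_ig_j}\,\frac{x_i^3}{x_j}.
\end{equation}
This binomial is irreducible in $\mathbb C[x_1^{\pm1},\dots,x_n^{\pm1}]$, because it has degree one in $1/x_j$ with monomial coefficients.

Next, define
\begin{equation*}
Y_i=\sum_kW_{ik}\,\frac{x_k}{g_k}\Big(x_k\frac{\partial P_\mu}{\partial x_k}\Big)\prod_{l\ne k}(1+x_l^2).
\end{equation*}
By \eqref{eq:in}, the initial form of the term $k=i$ is a nonzero monomial of weight $1$.
All the other terms have weight at least $2$.
Thus $\operatorname{in}_{ij}Y_i$ is a monomial.

\emph{Step 2: factors.}
Let $P_\mu=\Phi\Psi$ with $\Phi$ irreducible.
The parts of $\Phi$ and $\Psi$ of lowest total degree multiply to $1$, so we may normalize both parts to be $1$.
The lowest weights of $\Phi$ and $\Psi$ are then at most zero and add up to zero.
So both initial forms contain the constant term $1$.
For each pair $(i,j)$, one of them is therefore the binomial \eqref{eq:in}, and the other is $1$.

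Suppose that the binomial belongs to $\Psi$ for every pair.
Since $n\ge2$, each variable then occurs in $\Psi$ with both the exponents $3$ and $-1$.
The difference between the largest and the smallest exponent of a variable is additive under products, and it is at most $4$ for $P_\mu$.
Hence $\Phi$ is a monomial, which is a contradiction.

Thus $\operatorname{in}_{ij}\Phi$ is the binomial \eqref{eq:in} for some pair.
It follows that $\Phi$ divides neither $Y_i$ nor $P_{\mu'}$ for any positive $\mu'\ne\mu$.

\emph{Step 3: crossing.}
Let $\mathcal N$ be the set of postures at which, for one of the relevant $\mu$, we have $P_\mu=0$ together with either $Y_1=\dots=Y_n=0$ or $P_{\mu'}=0$ for another relevant $\mu'$.
By Step 2, these equations define a complex set of codimension at least two.
The closed real analytic set $\mathcal N$ therefore has dimension at most $n-2$.
So $\Q\setminus\mathcal N$ is connected, and it contains $q_I$ and $q_F$.

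Consider a posture outside $\mathcal N$ with $p_\mu=0$.
Some $Y_i$ is nonzero there, so $\nabla p_\mu\ne0$.
Hence $\nabla^2U-\mu M$ has rank $n-1$, and $\mu$ is a simple eigenvalue of $S$, with eigenvector $v$.
The range of $A$ is the hyperplane orthogonal to $Mv$.

Suppose that $\nabla p_\mu$ is a multiple of $Mv=\mu^{-1}\nabla^2U\,v$.
Then, for some scalar $a$ and all $k$,
\begin{equation*}
x_k\frac{\partial P_\mu}{\partial x_k}=a\,\frac{g_k(1+x_k^2)}{x_k}\,v_k .
\end{equation*}
This gives $Y_i=a\,(Wv)_i\prod_l(1+x_l^2)=0$ for every $i$, a contradiction.
So some vector field $A(q)u$ with constant $u$ is transverse to the smooth hypersurface $\{p_\mu=0\}$.

Near this posture, $A$ is invertible on both sides of the hypersurface, and the fields $\pm A(q)u$ cross it.
Thus every point of $\Q\setminus\mathcal N$ has a neighborhood in which any two points are joined by a solution of \eqref{eq:kin} in $\Q$ of finite cost.
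Connectedness gives $d_h(\Q)<\infty$.
The remaining claims follow from T2.1 and Remark~\ref{rem:any}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{charbonneau} M.~Charbonneau, F.~Nori, and D.~Pucci, ``On-line joint limit avoidance for torque controlled robots by joint space parametrization,'' arXiv:1608.06767, 2016.
\bibitem{pasandi} V.~Pasandi and D.~Pucci, ``Torque control with joints position and velocity limits avoidance,'' arXiv:2303.17252, 2023.
\bibitem{delprete} A.~Del Prete, ``Joint position and velocity bounds in discrete-time acceleration/torque control of robot manipulators,'' \emph{IEEE Robot. Autom. Lett.}, vol.~3, no.~1, 2018.
\bibitem{shawcortez} W.~Shaw Cortez, D.~Oetomo, C.~Manzie, and P.~Choong, ``Control barrier functions for mechanical systems: Theory and application to robotic grasping,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~29, no.~2, pp.~530--545, 2021.
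\bibitem{breeden} J.~Breeden, K.~Garg, and D.~Panagou, ``Control barrier functions in sampled-data systems,'' arXiv:2103.03677, 2021.
\bibitem{lawan} F.~Lawan, X.~Han, J.~Carrasco, B.~Lennox, and X.~Cheng, ``Safety-critical adaptive impedance control via nonsmooth control barrier functions under state and input constraints,'' arXiv:2605.28367, 2026.
\bibitem{nesic} D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Syst. Control Lett.}, vol.~38, 1999.
\bibitem{kotyczka} P.~Kotyczka and T.~Thoma, ``Symplectic discrete-time energy-based control for nonlinear mechanical systems,'' arXiv:2104.14153, 2021.
\bibitem{bourdin} L.~Bourdin and E.~Tr\'elat, ``Robustness under control sampling of reachability in fixed time for nonlinear control systems,'' \emph{Math. Control Signals Syst.}, vol.~33, 2021.
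\bibitem{khn} R.~E. Kalman, Y.~C. Ho, and K.~S. Narendra, ``Controllability of linear dynamical systems,'' \emph{Contrib. Differential Equations}, vol.~1, 1963.
\bibitem{coron} J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{albertini} F.~Albertini and E.~D. Sontag, ``Discrete-time transitivity and accessibility: Analytic systems,'' \emph{SIAM J. Control Optim.}, vol.~31, no.~6, pp.~1599--1622, 1993.
\bibitem{vaidya} U.~Vaidya and I.~Mezi\'c, ``Controllability for a class of discrete-time Hamiltonian systems,'' in \emph{Proc. 42nd IEEE Conf. Decision and Control}, 2003.
\bibitem{agrachev} A.~Agrachev, U.~Boscain, and M.~Sigalotti, ``A Gauss--Bonnet-like formula on two-dimensional almost-Riemannian manifolds,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~20, no.~4, 2008.
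\bibitem{arnold} V.~I. Arnold, \emph{Mathematical Methods of Classical Mechanics}, 2nd~ed. Springer, 1989.
\bibitem{gao} S.~Gao, ``Absolute irreducibility of polynomials via Newton polytopes,'' \emph{J. Algebra}, vol.~237, no.~2, 2001.
\end{thebibliography}

\end{document}
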